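# A Sharp $d\log d$ Threshold for Uniform Convergence of Fixed-Width Neural Autoregressions with $d$ Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amorino, Brownlees and Ghosh (2025) bound suprema of empirical processes with $\beta$-mixing data in terms of an effective sample size. When the predictors are $d$ lags of the target, $T$ observations give an effective sample size of at most $T/d$, so their bound for single-layer networks requires $T\gg d^2$. This paper determines how far that requirement can be reduced, for networks with fixed width, Lipschitz activation and weights of bounded Euclidean norm. For Gaussian white noise, large $d$ and $T\ge d\log d$, the uniform deviation of the empirical risk is at least of order $\sqrt{d\log d/T}$. So is the excess risk of empirical risk minimization over a suitable finite subclass. We prove a matching upper bound for Gaussian moving averages of order $d$ with bounded spectral density. For every centered stationary sub-Weibull series with $\beta(l)=O(l^{-\zeta})$, $\zeta>1$, we show that the uniform deviation vanishes whenever $d\log d=o(T)$. No rate is obtained in that generality.

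## 1 Introduction

Uniform laws of large numbers for time series are usually proved by thinning. One selects observations far enough apart to be nearly independent and applies the theory for independent data. Amorino, Brownlees and Ghosh (2025), henceforth ABG, combine this device with generic chaining. Up to logarithms, the leading term of their bound is $\gamma_2(\Theta)/\sqrt{n_{\rm eff}}$. Here $\gamma_2(\Theta)$ is Talagrand's functional and $n_{\rm eff}$, the effective sample size, is the size of a thinned sample. For a single-layer network with $d$ predictors this gives $\sqrt{d/n_{\rm eff}}$.

In forecasting, the predictors are often the last $d$ values of the target. Observations at most $d$ periods apart then share coordinates, even when the series is white noise. The general theorem of ABG is informative only with $n_{\rm eff}\le T/d$, and yields the rate $d/\sqrt T$ at best. Independent observations would give $\sqrt{d/T}$. This paper locates the answer between these two rates, for networks of fixed width with bounded weights.

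We start with a lower bound. On Gaussian white noise, a class of at most $d$ single neurons already produces a deviation of order $\sqrt{d\log d/T}$. Thus the order $T/d$ cannot be improved in a general chaining bound, and the independent rate is unattainable for networks. Over Gaussian moving averages of order $d$, the same lower bound holds for the excess risk of every procedure that selects from this class.

We then show that the whole class of networks is no worse than this small subclass. For Gaussian moving averages of order $d$ with bounded spectral density, we match the lower bound up to a constant. For centered stationary sub-Weibull series with $\beta(l)=O(l^{-\zeta})$, $\zeta>1$, we prove uniform convergence under the condition $d\log d=o(T)$, which is necessary for Gaussian white noise.

The upper bounds rest on a trade-off. A hidden unit is persistent only if its weights concentrate on few frequencies, and there are few such weight vectors. We exploit this by coupling in the frequency domain, visiting the frequencies in the order of their importance for the worst network.

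This work connects two lines of research. The first seeks bounds for mixing data that lose less than thinning does. Deb and Mukherjee (2024), Pouzo (2024) and Brock and Nagler (2026) describe dependence through the mixing coefficients of the observations, which carry no information at lags up to $d$ in our setting. Ziemann et al. (2024) remove the mixing time from the leading term for convex or well-specified classes, after a burn-in that still depends on it.

The second line concerns random convolutions. For linear predictors the problem is spectral, and the logarithm is familiar (Meckes, 2007; Xiao and Wu, 2012). Our lower bound adapts the spectral perturbations used in that literature (Cai, Ren and Zhou, 2013). For the absolute value of a Gaussian convolution, Dirksen, Jung and Rauhut (2020) obtain uniform bounds when the number of nonzero weights is below roughly the square root of the signal length. We are not aware of an earlier uniform bound of order $\sqrt{d\log d/T}$ for general Lipschitz activations.

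Section 2 states the main results and Section 3 gives their consequences for learning. Section 4 contains the proofs and Section 5 concludes. Three propositions are proved in Appendix A.

## 2 Basic Framework, Assumptions and Main Results

Let $\{Y_t\}$ be a centered, strictly stationary real series and let $X_t=(Y_{t-1},\dots,Y_{t-d})^\top$. We observe $(Y_t,X_t)$ for $t=1,\dots,T$. Fix $K\ge1$ and a 1-Lipschitz activation $\sigma\not\equiv0$ with $\sigma(0)=0$. The prediction rules are
$$f_\theta(x)=\sum_{k=1}^K\psi_k\,\sigma(w_k^\top x),\qquad \theta\in\Theta_d=\{(\psi_k,w_k)_{k\le K}:|\psi_k|\le1,\ \|w_k\|_2\le1\}.$$
Define
$$R_T(\theta)=\frac1T\sum_{t=1}^T\big(Y_t-f_\theta(X_t)\big)^2,\qquad R(\theta)=\mathbb E R_T(\theta),$$
$$D_{T,d}=\sup_{\theta\in\Theta_d}|R_T(\theta)-R(\theta)|,\qquad \rho=\frac{d\log d}{T}.$$
We use two alternative assumptions.

**A.1 (Gaussian condition).** *The series is Gaussian, its autocovariance $r(l)$ vanishes for $|l|>d$, and $\sum_l r(l)e^{il\omega}\le1$ for all $\omega$.*

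**A.2 (Mixing condition).** *The law of the series does not depend on $T$ or $d$. The variable $Y_0$ is sub-Weibull, that is, $\sup_{r\ge1}r^{-1/\alpha}\|Y_0\|_{L_r}<\infty$ for some $\alpha>0$. The $\beta$-mixing coefficients of $\{Y_t\}$ satisfy $\beta(l)=O(l^{-\zeta})$ for some $\zeta>1$.*

**Theorem 2.1 (Lower bound).** *There are positive constants $c,C,d_0$, depending only on $\sigma$, with the following property. For $d\ge d_0$ and $T\ge d\log d$ there is a set $\Theta^*\subset\Theta_d$ of at most $d$ networks, each with one active hidden unit, such that for standard Gaussian white noise*
$$\mathbb P\Big(\max_{\theta\in\Theta^*}|R_T(\theta)-R(\theta)|\ge c\sqrt\rho\Big)\ge1-\frac C{\log d}.$$

**Theorem 2.2 (Sharp rate).** *Let $d\ge2$ and $T\ge d\log d$. There is a constant $C$, depending only on $K$, such that:*

*(i) Under A.1, $\mathbb ED_{T,d}\le C\sqrt\rho$.*

*(ii) If $Y_t=\sum_{j\ge0}h_j\xi_{t-j}$, where $\xi$ is standard Gaussian white noise and $\sum_j|h_j|\le1$, then $\mathbb ED_{T,d}\le C\big(\sqrt\rho+\sum_{j>d}|h_j|\big)$.*

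**Theorem 2.3 (Sharp threshold).** *Let $d=d_T$ and $T\to\infty$. Under A.2, if $d\log d=o(T)$ then $D_{T,d}\to0$ in probability. For standard Gaussian white noise this condition is also necessary.*

We make three comments.

First, $\Theta^*$ has bounded diameter and at most $d$ points, so $\gamma_2(\Theta^*)\le C\sqrt{\log d}$ and $\gamma_1(\Theta^*)\le C\log d$. By Theorem 2.1, a bound of the form $C(\gamma_2/\sqrt{n_{\rm eff}}+\gamma_1/n_{\rm eff})$ that is valid for all subclasses must have $n_{\rm eff}\le CT/d$. Since $\gamma_2(\Theta_d)\asymp\sqrt d$ for the Euclidean distance, no such bound can give Theorem 2.2.

Second, A.2 concerns the scalar series. Corollary 3.1 of ABG assumes $\beta(l)\le l^{-\zeta}$, $\zeta>4$, for the pairs $(Y_t,X_t)$. Overlapping windows of white noise violate that assumption, so Theorem 2.1 does not conflict with their corollary.

Third, the activation need not be smooth or convex, and the model need not be well specified.

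## 3 Application to Statistical Learning Theory

For a compact $\Theta\subset\Theta_d$, write $\mathcal E(\theta)=R(\theta)-\min_\Theta R$ for the excess risk. Let $\hat\theta$ be any empirical risk minimizer (ERM) over $\Theta$.

**Proposition 3.1.** *Take $d,T$ and $\Theta=\Theta^*$ as in Theorem 2.1.*

*(i) For standard Gaussian white noise, $\mathcal E(\hat\theta)\ge2c\sqrt\rho$ with probability at least $1-C/\log d$.*

*(ii) For every estimator $\tilde\theta$ with values in $\Theta^*$, there is a series satisfying A.1 for which $\mathcal E(\tilde\theta)\ge2c\sqrt\rho$ with probability at least $1/3$.*

The standard inequality
$$\mathcal E(\hat\theta)\le2\sup_\Theta|R_T-R|\tag{1}$$
shows that part (i) implies Theorem 2.1. Together with part (ii) and Theorems 2.2 and 2.3, it also gives the following.

**Corollary 3.1.** *For $d\ge d_0$ and $T\ge d\log d$,*
$$\sup_{\Theta}\ \inf_{\tilde\theta}\ \sup_{\{Y_t\}}\ \mathbb E\,\mathcal E(\tilde\theta)\asymp\sqrt{\frac{d\log d}T},$$
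*with constants depending only on $K$ and $\sigma$. Here $\Theta$ ranges over compact subsets of $\Theta_d$, $\tilde\theta$ over $\Theta$-valued estimators, and $\{Y_t\}$ over series satisfying A.1. The ERM attains this order. Under A.2 and $d\log d=o(T)$, we have $\mathcal E(\hat\theta)\to0$ in probability for any compact sets $\Theta\subset\Theta_d$.*

The lower bound here is a worst case over $\Theta$. A particular class may admit a faster rate for the excess risk.

## 4 Proofs of the Main Results

Throughout, $G$ is a standard normal variable, and the constants $c,C$ may change from line to line.

### 4.1 Proof of Proposition 3.1 and Theorem 2.1

The function $\Psi(s)=\mathbb E\sigma(\sqrt sG)^2$ is continuously differentiable on $(0,\infty)$, with $\Psi(0+)=0<\Psi(1)$. Hence there are $s_0\in(0,1)$, $c_0\in(0,1/2]$ and $c_1>0$ such that $\Psi'\ge c_1$ on $[s_0(1-c_0),s_0]$. Put $\varepsilon=c_0\sqrt\rho\le c_0$ and let $d$ be large.

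**The series.** Let $\omega_j=2\pi j/d$ and $\mathcal J=\{j:\pi/6\le\omega_j\le5\pi/6\}$, so that $d/4\le|\mathcal J|<d$. For $j\in\mathcal J$ define
$$\kappa_j(l)=d^{-1}(1-|l|/d)_+\cos(\omega_jl).$$
Its Fourier series is the average of the translates by $\pm\omega_j$ of the kernel $d^{-2}|\sum_{s=1}^de^{is\omega}|^2$. The $d$ translates of this kernel by multiples of $2\pi/d$ sum to one. So the Fourier series of the $\kappa_j$ are nonnegative and sum to at most $1/2$.

Let $\mathbb P_0$ be the law of standard Gaussian white noise. Let $\mathbb P_j$ be the centered Gaussian law with autocovariance $\mathbf 1_{l=0}-\varepsilon\kappa_j(l)$. All these laws satisfy A.1.

Under $\mathbb P_j$, the $T+d\le2T$ observed values have covariance $I-\varepsilon A_j$, where
$$A_j\succeq0,\qquad\sum_jA_j\preceq I/2,\qquad\operatorname{tr}A_j\le2T/d.$$
Let $\Lambda_j$ be the likelihood ratio of the sample with respect to $\mathbb P_0$. The eigenvalues of $A_iA_j$ lie in $[0,1/4]$, so a Gaussian integral gives
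$$\mathbb E_0\Lambda_i\Lambda_j=\det(I-\varepsilon^2A_iA_j)^{-1/2}\le e^{x_{ij}},\qquad x_{ij}=\varepsilon^2\operatorname{tr}(A_iA_j)\ge0.$$
We have $\sum_ix_{ij}\le\varepsilon^2T/d\le\frac14\log d$, and hence $\sum_i(e^{x_{ij}}-1)\le d^{1/4}$. For the laws of the sample, the mixture $\bar{\mathbb P}=|\mathcal J|^{-1}\sum_j\mathbb P_j$ therefore satisfies
$$\chi^2(\bar{\mathbb P},\mathbb P_0)\le4d^{-3/4},\qquad\|\bar{\mathbb P}-\mathbb P_0\|_{TV}\le d^{-3/8}.\tag{2}$$

**The networks.** Let $u_j=\sqrt{2/d}\,(\cos\omega_js)_{s=1}^d$, a unit vector. The set $\Theta^*$ consists of
$$f_{\theta_j}(x)=\sigma(\sqrt{s_0}\,u_j^\top x)\quad(j\in\mathcal J),\qquad f_{\theta_0}(x)=\sigma\big(\sqrt{s_0(1-\varepsilon/8)}\,x_1\big).$$
The risk of the rule $\sigma(w^\top x)$ is
$$\mathbb EY_t^2-2\mathbb E[Y_t\sigma(w^\top X_t)]+\Psi\big(\operatorname{Var}(w^\top X_t)\big).$$
Under $\mathbb P_0$ the middle term vanishes, so $R(\theta_j)-R(\theta_0)\ge c_1s_0\varepsilon/8$ for every $j\in\mathcal J$.

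Under $\mathbb P_j$ we have $\operatorname{Var}(u_j^\top X_t)=1-\varepsilon\lambda$, where
$$\lambda=\frac1{2d}\sum_l(1-|l|/d)_+^2(1+\cos2\omega_jl)+\frac1d\sum_{s,t=1}^d\kappa_j(s-t)\cos\omega_j(s+t).$$
The sequence $(1-|l|/d)_+^2$ is positive definite and sums to at least $2d/3$, so the first term is at least $1/3$. Summing along the diagonals $s-t=l$ bounds the modulus of the second term by $(d\sin\omega_j)^{-1}\sum_l|\kappa_j(l)|\le2/d$. Thus $1/4\le\lambda\le1/2$.

It follows that the input of $\theta_j$ has variance at most $s_0(1-\varepsilon/4)$. The input of $\theta_0$ has variance $s_0(1-\varepsilon/8)(1-\varepsilon/d)\ge s_0(1-\varepsilon/6)$. Gaussian integration by parts gives
$$|\mathbb E[Y_t\sigma(w^\top X_t)]|\le|\operatorname{Cov}(Y_t,w^\top X_t)|\le\varepsilon/\sqrt d.$$
Consequently, under $\mathbb P_j$ and with $c_2=c_1s_0/16$,
$$R(\theta_0)-R(\theta_j)\ge c_1s_0\varepsilon/12-4\varepsilon/\sqrt d\ge c_2\varepsilon.\tag{3}$$

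**The testing argument.** An estimator has excess risk at least $c_2\varepsilon$ if it avoids $\theta_0$ under $\mathbb P_0$, or if it selects $\theta_0$ under $\mathbb P_j$. By (2),
$$\mathbb P_0(\tilde\theta\ne\theta_0)+\bar{\mathbb P}(\tilde\theta=\theta_0)\ge2/3,$$
which proves (ii).

Under $\mathbb P_j$ the summands of $R_T(\theta)$ are $2d$-dependent with bounded variance, so $\operatorname{Var}R_T(\theta)\le Cd/T$. By (3) and Chebyshev's inequality, $\theta_0$ minimizes $R_T$ with $\mathbb P_j$-probability at most $Cd/(T\varepsilon^2)\le C/\log d$. By (2), a bound of the same order holds under $\mathbb P_0$. This proves (i), and Theorem 2.1 follows from (1). ∎

### 4.2 A coupling in the frequency domain

A *filter* is a finite sequence $v=(v_j)$ of $m\times q$ matrices. It acts on $\mathbb R^q$-valued sequences by $(v*\xi)_t=\sum_jv_j\xi_{t-j}$. Unless stated otherwise, all norms of matrices, filters and arrays are Euclidean.

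Take $m=K+1$. The vector $(Y_t,w_1^\top X_t,\dots,w_K^\top X_t)$ is the output of a filter of norm at most $\sqrt m$. After rescaling, the prediction error is $\ell_\psi((v*Y)_t)$, where $\|v\|\le1$, $\psi\in[-1,1]^K$ and
$$\ell_\psi(0)=0,\qquad|\ell_\psi(u)-\ell_{\psi'}(u')|\le C\big(|u-u'|+|\psi-\psi'|\,|u|\big).\tag{4}$$
Property (4) is preserved when $u$ is rescaled, so filters of bounded norm may always be normalized.

**Reduction to circles.** Suppose that the $\xi_t$ are i.i.d. and that $v$ is supported on lags $0,\dots,p-1$. Put $n=2p$, $B=\lceil T/n\rceil$ and $N=nB$. Cut time into *stretches* $((b-1)p,bp]$. The outputs in stretch $b$ are entries of the circular convolution of $v$ with the $n$ inputs in stretches $b-1$ and $b$. For indices $b$ of the same parity, these sets of inputs are disjoint.

Hence $\sum_{t\le T}\ell_\psi((v*\xi)_t)^2$ is a sum of two terms of the form $NF(\psi,v)^2$, where
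$$F(\psi,v)=\Big(\frac1N\sum_{(b,s)\in\mathcal A}\ell_\psi\big((v*\xi)_{b,s}\big)^2\Big)^{1/2}.$$
Now $\xi=(\xi_{b,s})$ is an i.i.d. array indexed by $\{1,\dots,B\}\times\mathbb Z_n$, convolution is circular in $s$, and $\mathcal A$ is a deterministic set of indices. We let $v$ range over all filters on $\mathbb Z_n$ with $\|v\|\le1$.

**Frequencies.** Let $\hat v(\omega)=\sum_sv_se^{-2\pi i\omega s/n}$, so that $\sum_\omega|\hat v(\omega)|^2=n\|v\|^2$. A *frequency* is a set $\{\omega,-\omega\}\subset\mathbb Z_n$. For a set $S$ of frequencies, $\Pi_S$ is the orthogonal projection that retains the corresponding Fourier coefficients of a filter or an array. It commutes with convolution. The matrix
$$\Gamma(v)=\sum_sv_sv_s^\top=\frac1n\sum_\omega\hat v(\omega)\hat v(\omega)^*$$
is additive over disjoint sets of frequencies.

Call a law on $\mathbb R^q$ *regular* if it is centered and is the law of $f(G)$, for a smooth $f$ with bounded derivative. Suppose the inputs are regular with identity covariance. Then $\mathbb E\|\Pi_\omega\xi\|^2\le2qB$, and Parseval's identity and Gaussian concentration give
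$$\sup_{\|v\|\le1}\|v*\xi\|\le\sqrt n\max_\omega\|\Pi_\omega\xi\|,\qquad\mathbb P\Big(\max_\omega\|\Pi_\omega\xi\|>\sqrt{2qB}+u\Big)\le ne^{-cu^2}.\tag{5}$$

Rank the frequencies by decreasing $|\hat v(\omega)|$, breaking ties by a fixed rule. Let $S_k$ contain those with rank in $[2^k,2^{k+1})$, and write $S_{\le k}=S_0\cup\dots\cup S_k$. Let $a_k$ be the value of $|\hat v|$ at rank $2^k$. Comparing $a_k$ with the values at ranks in $(2^{k-1},2^k]$ gives
$$\sum_k2^ka_k^2\le2n.\tag{6}$$

**Discretization.** Let $\mathcal V$ consist of the filters of norm at most one for which the real and imaginary parts of all entries of $\hat v$ lie in $n^{-1}\mathbb Z$. Rounding toward zero maps the unit ball into $\mathcal V$ and does not enlarge the Fourier support. It changes $v$, and each $\hat v(\omega)$, by at most $C/n$.

Let $V$ be a random element of $\mathcal V$, and let $\iota$ be a random label with at most $n^C$ values. With $S_k$ and $a_k$ computed from $V$, set
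$$I_k=\big(\iota,\ \Gamma(V),\ S_0,\dots,S_k,\ \Pi_{S_{\le k}}V\big).$$
The entries of $\Gamma(V)$ lie in $n^{-3}\mathbb Z\cap[-1,1]$, so $I_k$ takes at most $n^{C2^k}$ values. Let $\pi_k$ be the probability of its realized value. Then $\mathbb P(\log(1/\pi_k)>C2^k\log n+u)\le e^{-u}$. Using (6) for the main term and $a_k^2\le n2^{-k}$ for the excess, we get
$$\sum_k\mathbb E\big[a_k^2\log(1/\pi_k)\big]\le Cn\log n.\tag{7}$$

**Proposition 4.1 (Coupling).** *Let $x$ be a square-integrable random array, which may depend on $(V,\iota)$ in any way. Let $H_k$ be the relative entropy of the conditional law of $\Pi_{S_{\le k}}x$ given $I_k$, with respect to the standard Gaussian law on the range of that projection. On an extended probability space there is an array $U$ such that*

*(i) given $I_0$, each entry $U_{b,s}$ has law $\mathcal N(0,\Gamma(V))$;*

*(ii) $\mathbb E\|V*x-U\|^2\le2\sum_k\mathbb E[a_k^2H_k]$, with the convention $0\cdot\infty=0$.*

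The large coefficients of $V$ are charged only for the information needed to describe them. The smaller coefficients may depend arbitrarily on the noise at earlier frequencies, so $U$ need not be jointly Gaussian. Its marginals are exactly Gaussian, which is all that an empirical average requires.

The proof uses the transport inequality of Talagrand (1996) in a sequential coupling of the kind introduced by Marton (1996). Bounding selection bias by information, and doing so at several scales, goes back to Russo and Zou (2016) and Asadi, Abbe and Verdú (2018). Grouping coordinates by magnitude is common in random matrix bounds (Latała, 2005).

### 4.3 Proof of Theorem 2.2

(i) By the Fejér–Riesz theorem we may write $Y=h*\xi$, where $\xi$ is standard Gaussian white noise and $h$ has length $d+1$ and transfer function bounded by one. Convolution with $h$ does not increase the norm of a filter. We can therefore use the circular model with $q=1$ and $p=2d+1$. Then $N\le CT$ and $\eta:=\log n/B\le C\rho\le C$. With $\Delta=F^2-\mathbb EF^2$, it suffices to show that $\mathbb E\sup|\Delta|\le C\sqrt\eta$.

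First restrict $v$ to $\mathcal V$ and $\psi$ to a grid of mesh $1/n$. Let $(\psi,V)$ maximize $|\Delta|$, let $\tau$ be the sign of $\Delta(\psi,V)$, and put $\iota=(\psi,\tau)$. Given $I_k$, the law of $\xi$ has density at most $1/\pi_k$ with respect to the Gaussian law. Taking $x=\xi$, we thus have $H_k\le\log(1/\pi_k)$. Proposition 4.1 and (7) give
$$\mathbb E\|V*\xi-U\|^2\le C\eta N,\qquad\mathbb E\|U\|^2\le N.$$
Since $I_0$ determines $\psi$ and $\tau$, part (i) of the proposition, (4) and the Cauchy–Schwarz inequality yield
$$\mathbb E\max|\Delta|=\mathbb E\Big[\frac\tau N\sum_{\mathcal A}\Big(\ell_\psi\big((V*\xi)_{b,s}\big)^2-\ell_\psi(U_{b,s})^2\Big)\Big]\le C(\sqrt\eta+\eta).$$

It remains to remove the grid. The parameter $\vartheta=(\psi,v)$ lies in a bounded set of dimension at most $Cn$. The process $\Delta$ is an average of $B$ independent centered terms. By (4), their increments have sub-exponential norm at most $C|\vartheta-\vartheta'|$. Bernstein's inequality and Dudley's chaining (van der Vaart and Wellner, 1996, Section 2.2) give
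$$\mathbb E\sup_{|\vartheta-\vartheta'|\le C/n}|\Delta(\vartheta)-\Delta(\vartheta')|\le C\int_0^{C/n}\Big(\sqrt{\frac{n\log(C/u)}B}+\frac{n\log(C/u)}B\Big)du\le C(\sqrt\eta+\eta).$$
This proves (i).

(ii) For a real sequence $e$, define the seminorm
$$Q(e)=\sup_{\|w\|_2\le1}\Big(\frac1T\sum_{t=1}^T\Big(\sum_{j=0}^dw_je_{t-j}\Big)^2\Big)^{1/2}.$$
If $R_T^*$ is the empirical risk computed from another sequence $Y^*$, then
$$\sup_\theta\big|R_T^{1/2}-(R_T^*)^{1/2}\big|\le mQ(Y-Y^*),\qquad\sup_\theta R_T^{1/2}\le mQ(Y).\tag{8}$$
Take $Y_t^*=\sum_{j\le d}h_j\xi_{t-j}$, which satisfies A.1. By (5), $\|Q(\xi)\|_{L_2}\le C$. Hence $Q(Y)$ and $Q(Y^*)$ are bounded in $L_2$, and $\|Q(Y-Y^*)\|_{L_2}\le C\sum_{j>d}|h_j|$. Now (8) gives $\mathbb E\sup|R_T-R_T^*|\le C\sum_{j>d}|h_j|$, and the claim follows from (i). ∎

### 4.4 Proof of Theorem 2.3

Two further propositions remove the Gaussian assumption and the independence of the inputs.

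**Proposition 4.2.** *In the circular model, let the inputs have a fixed regular law on $\mathbb R^q$. If $n\to\infty$ and $B/\log n\to\infty$, there are deterministic numbers $c(\psi,v)$, depending on $n$, $B$ and $\mathcal A$, such that $\sup_{\psi,v}|F(\psi,v)-c(\psi,v)|\to0$ in probability.*

**Proposition 4.3.** *Suppose that A.2 holds, $d\ge T/\log^2T$ and $d\log d=o(T)$. For every $\varepsilon\in(0,1)$ there are an integer $q$, a regular law $\mu$ on $\mathbb R^q$ and, for each large $T$, a sequence $Y^*$ on an extended probability space, such that:*

*(i) On $\{1-d,\dots,T\}$, the law of $Y^*$ is within $o(1)$ in total variation of that of a concatenation of independent blocks with law $\mu$.*

*(ii) $\mathbb P(Q(Y-Y^*)>C\varepsilon)\to0$, where $C$ depends only on the law of $Y$.*

We use two standard facts about mixing (Rio, 2017). Let $Z$ and $Z'$ depend on a past and a future that are $l$ periods apart.

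- *Berbee's lemma.* Using $(Z,Z')$ and an independent uniform variable, one can construct a copy of $Z'$ that is independent of $Z$ and differs from $Z'$ with probability at most $\beta(l)$. In particular, $k$ blocks separated by gaps $l$ are within $k\beta(l)$ of independence in total variation.
- *Davydov's inequality.* If $1/a+1/b<1$, then $|\operatorname{Cov}(Z,Z')|\le C\beta(l)^{1-1/a-1/b}\|Z\|_{L_a}\|Z'\|_{L_b}$.

**Sufficiency.** Since $D_{T,d}$ is nondecreasing in $d$, we may assume $d\ge T/\log^2T$. Fix $\varepsilon$ and take $Y^*$ from Proposition 4.3.

Regard $Y^*$ as a sequence of vectors in $\mathbb R^q$. Along each residue class modulo $q$, the output $v*Y^*$ is obtained from this vector sequence by a filter with the same norm and with length at most $d/q+2$. Thus $R_T^*$ is a sum of $2q$ terms of the form $F^2$, with bounded deterministic weights. Propositions 4.2 and 4.3 and inequality (8) give deterministic $c_T(\theta)$ with
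$$\mathbb P\Big(\sup_\theta|R_T(\theta)^{1/2}-c_T(\theta)|>C\varepsilon\Big)\to0,\tag{9}$$
where $C$ does not depend on $\varepsilon$.

To identify $c_T$, fix $r\in(2,2\zeta)$. For centered adapted variables $Z_i$, Proposition 4 of Dedecker and Doukhan (2003) implies
$$\Big\|\sum_iZ_i\Big\|_{L_r}^2\le2r\sum_{i\le k}\|Z_i\,\mathbb E(Z_k\mid\mathcal F_i)\|_{L_{r/2}}.$$
By duality and Davydov's inequality, $\|Y_0\,\mathbb E(Y_l\mid\mathcal F_0)\|_{L_{r/2}}\le C_a\beta(l)^a$ for every $0<a<2/r$. This is summable in $l$ when $a$ is close to $2/r$. Hence $\|w^\top X_t\|_{L_r}\le C\|w\|_2$, and $R_T(\theta)^{1/2}$ is bounded in $L_r$ uniformly in $\theta$ and $T$.

It follows from (9) that $c_T$ is eventually uniformly bounded and that
$$|R(\theta)^{1/2}-c_T(\theta)|\le\|R_T(\theta)^{1/2}-c_T(\theta)\|_{L_2}\le C\varepsilon+o(1)$$
uniformly in $\theta$, where we have taken $c_T\ge0$. Therefore $\mathbb P(D_{T,d}>C\varepsilon)\to0$ for every $\varepsilon$.

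**Necessity.** Suppose $d\log d\ge cT$ along a subsequence. Let $d'\le d$ be the largest integer with $d'\log d'\le T$. Then $d'\to\infty$ and $d'\log d'/T$ is bounded away from zero. Apply Theorem 2.1 with $d'$ lags and use $D_{T,d}\ge D_{T,d'}$. ∎

## 5 Conclusion

With $d$ lags as predictors, a general chaining bound must divide the sample size by $d$. For fixed-width networks with bounded weights, the worst-case loss over the Gaussian series in A.1 is exactly of order $\log d$. The corresponding condition $d\log d=o(T)$ gives uniform convergence for all the mixing series in A.2. We have not determined whether the rate $\sqrt{d\log d/T}$ extends to non-Gaussian series, nor the optimal dependence on the width.

## A Appendix

### A.1 Proof of Proposition 4.1

Talagrand's inequality states that $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\,\|\,\gamma)$ for the standard Gaussian law $\gamma$ on a Euclidean space. Here $W_2$ is the quadratic transport distance.

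Let $\eta_0,\eta_1,\dots$ be independent uniform variables, independent of $(V,\iota,x)$. Define the filtration
$$\mathcal F_k=\sigma\big(I_k,\ \Pi_{S_{\le k-1}}x,\ \eta_0,\dots,\eta_{k-1}\big),\qquad\mathcal F_0=\sigma(I_0).$$
Given $(I_k,\Pi_{S_{\le k-1}}x)$, use $\eta_k$ to couple $\Pi_{S_k}x$ optimally with a standard Gaussian vector $G_k$ on the range of $\Pi_{S_k}$. Then $G_k$ is $\mathcal F_{k+1}$-measurable, and it is standard Gaussian on that range given $\mathcal F_k$. Talagrand's inequality and the chain rule for relative entropy give
$$\mathbb E\big[\|\Pi_{S_k}x-G_k\|^2\mid I_k\big]\le2H_k.$$

Put $V_k=\Pi_{S_k}V$ and $U=\sum_kV_k*G_k$. The arrays $V_k*(\Pi_{S_k}x-G_k)$ have disjoint Fourier supports, so
$$\|V*x-U\|^2\le\sum_ka_k^2\|\Pi_{S_k}x-G_k\|^2.$$
Since $I_k$ determines $a_k$, this proves (ii).

For (i), fix $(b,s)$. The filter $V_k$ is $\mathcal F_k$-measurable, and given $\mathcal F_k$ the vector $(V_k*G_k)_{b,s}$ has law $\mathcal N(0,\Gamma(V_k))$. Successive conditioning shows that, for $\lambda\in\mathbb R^m$,
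$$\mathbb E\Big[\exp\Big(i\lambda^\top U_{b,s}+\tfrac12\sum_k\lambda^\top\Gamma(V_k)\lambda\Big)\,\Big|\,I_0\Big]=1.$$
The sum $\sum_k\Gamma(V_k)=\Gamma(V)$ is determined by $I_0$. This identifies the conditional characteristic function of $U_{b,s}$. ∎

### A.2 Proof of Proposition 4.2

Restricting to the span of the input law and absorbing a fixed matrix into the filter, we may assume that $\xi_{b,s}=f(G_{b,s})$ has identity covariance. By (5), the event
$$\Omega=\big\{\|v*\xi\|\le C\sqrt N\|v\|\text{ for all }v\big\}$$
has probability tending to one. On $\Omega$, the function $F$ is $C$-Lipschitz in $\psi$. It thus suffices to treat a single $\ell=\ell_\psi$, and we write $F(v)$. Fix $\varepsilon\in(0,1/2)$. The constants below do not depend on $\varepsilon$.

**Step 1: projections on few frequencies are nearly Gaussian.** Let $S$ be deterministic, and let $\gamma_S$ be the standard Gaussian law on the range of $\Pi_S$. We claim that
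$$W_2\big(\operatorname{law}(\Pi_S\xi),\gamma_S\big)^2\le CB|S|^2/n.\tag{10}$$
We use Proposition 3.1 of Ledoux, Nourdin and Peccati (2015). It implies that if a centered vector $Z$ and a random matrix $\tau$ satisfy $\mathbb E[Z\varphi(Z)]=\mathbb E[\tau\nabla\varphi(Z)]$ for smooth test functions $\varphi$, then $W_2(\operatorname{law}(Z),\gamma)^2\le\mathbb E\|\tau-I\|^2$.

By the Gaussian covariance identity, this hypothesis holds for $Z=f(G)$ and
$$\tau=\int_0^1f'\big(tG+\sqrt{1-t^2}\,\tilde G\big)f'(G)^\top dt,$$
where $\tilde G$ is an independent copy of $G$. This matrix is bounded and has mean $I$.

For the whole array, take the block-diagonal matrix $\mathcal T$ with independent blocks $\tau_{b,s}$. For $\Pi_S\xi$, take $\Pi_S\mathcal T\Pi_S$. The diagonal blocks of $\Pi_S$ equal $\lambda I_q$ for some $\lambda\le2|S|/n$. By independence,
$$\mathbb E\|\Pi_S(\mathcal T-I)\Pi_S\|^2=N\lambda^2\,\mathbb E\|\tau-I\|^2,$$
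which proves (10).

**Step 2: filters with few frequencies.** Let $\Phi$ be the class of functions on $\mathbb R^m$ with $|\phi(0)|\le C$ and $|\phi(z)-\phi(z')|\le C(1+|z|+|z'|)|z-z'|$. We claim that
$$\mathbb E\sup_{\phi,v}\Big|\frac1N\sum_{\mathcal A}\Big(\phi\big((v*\xi)_{b,s}\big)-\int\phi\,d\mathcal N(0,\Gamma(v))\Big)\Big|\le C\varepsilon+o(1).\tag{11}$$
Here $\phi\in\Phi$, and $v$ ranges over filters of norm at most one supported on at most $\varepsilon^4n$ frequencies.

Rounding costs $o(1)$, so we may assume $v\in\mathcal V$. By the Arzelà–Ascoli theorem, $\Phi$ is compact for the norm $\sup_z|\phi(z)|/(1+|z|^3)$. Fix a finite $\varepsilon$-net for this norm. Let $(\phi,V)$ be a measurable maximizer in (11). Let $\iota$ record the sign of the maximizing expression and a net point $\phi_0$ within $\varepsilon$ of $\phi$.

Apply Proposition 4.1 to $x=\sqrt{1-\varepsilon^2}\,\xi+\varepsilon\tilde\xi$, where $\tilde\xi$ is an independent standard Gaussian array. Only levels with $2^k\le\varepsilon^4n$ contribute.

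Talagrand's inequality for the variables $G_{b,s}$ shows that conditioning on $I_k$ moves the law of $\xi$ by at most $C\sqrt{\log(1/\pi_k)}$ in $W_2$. Let $\nu_k$ be the conditional law of $\Pi_{S_{\le k}}\xi$ given $I_k$. Joint convexity of relative entropy, applied to an optimal coupling, and then (10) give
$$H_k\le\frac{W_2(\nu_k,\gamma_{S_{\le k}})^2}{2\varepsilon^2}\le\frac C{\varepsilon^2}\big(\log(1/\pi_k)+\varepsilon^42^kB\big).$$
By (6) and (7), $\mathbb E\|V*x-U\|^2\le(C\varepsilon^2+o(1))N$. Also, $\mathbb E\|V*\tilde\xi\|^2\le N$ by independence, and $\mathbb E\|U\|^2\le N$. Hence
$$\mathbb E\|V*\xi-U\|^2\le(C\varepsilon^2+o(1))N.$$
Replacing $V*\xi$ by $U$ in (11) therefore costs $C\varepsilon+o(1)$. Replacing $\phi$ by $\phi_0$ then costs $C\varepsilon$, because the entries of $U$ have bounded third moments. The resulting signed expression has conditional mean zero given $I_0$. This proves (11).

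**Step 3: general filters.** We split the filter into three parts, as in the arithmetic regularity lemma (Green and Tao, 2010). Put $\delta_i=\varepsilon^{4+3i}$. By orthogonality, for each $v$ there is an integer $0\le i<\lceil\varepsilon^{-2}\rceil$ such that the frequencies with rank in $(\delta_{i+1}n,\delta_in]$ carry norm at most $\varepsilon$. Write $v=v^{\rm top}+v^{\rm mid}+v^{\rm flat}$ accordingly. Then $v^{\rm top}$ has at most $\delta_{i+1}n$ frequencies, and
$$\|v^{\rm mid}\|\le\varepsilon,\qquad\max_\omega|\hat v^{\rm flat}(\omega)|\le\delta_i^{-1/2}.$$

For a deterministic array $z$ and filter $u$, define
$$M(z,u)=\Big(\frac1N\sum_{\mathcal A}\ell\big(z_{b,s}+(u*\xi)_{b,s}\big)^2\Big)^{1/2},\qquad\bar M(z,u)=\|M(z,u)\|_{L_2}.$$
On $\Omega$ we have $|F(v)-M(v^{\rm top}*\xi,v^{\rm flat})|\le C\varepsilon$.

Fix $i$. If $\max|\hat u|\le\delta_i^{-1/2}$, then $M(z,u)$ is a $C(\delta_iN)^{-1/2}$-Lipschitz function of the $G_{b,s}$. Gaussian concentration gives
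$$\mathbb P\big(|M(z,u)-\bar M(z,u)|>t\big)\le Ce^{-c\delta_iNt^2}.$$
On $\Omega$, the array $v^{\rm top}*\xi$ has norm at most $C\sqrt N$. It lies in one of at most $2^n$ fixed subspaces, each of dimension at most $2m\delta_{i+1}N$. The relevant pairs $(z/\sqrt N,u)$ thus have a deterministic $\varepsilon$-net whose cardinality has logarithm at most
$$C(n+\delta_{i+1}N)\log(C/\varepsilon)\le(C\varepsilon^2+o(1))\delta_iN.$$
The function $\bar M$, and $M$ on $\Omega$, are $C$-Lipschitz in $(z/\sqrt N,u)$. Take a union bound over the net and over $i$. With probability tending to one,
$$\sup_v\big|F(v)-\bar M(v^{\rm top}*\xi,v^{\rm flat})\big|\le C\varepsilon.$$

Finally, $\bar M(z,u)^2=N^{-1}\sum_{\mathcal A}\phi_u(z_{b,s})$, where $\phi_u(y)=\mathbb E\,\ell(y+(u*\xi)_{1,0})^2$ belongs to $\Phi$. By (11) and Markov's inequality, $F$ is uniformly within $C\varepsilon^{1/4}$ of a deterministic function, with probability at least $1-C\sqrt\varepsilon-o(1)$. Letting $\varepsilon$ tend to zero slowly completes the proof. ∎

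### A.3 Proof of Proposition 4.3

**Construction.** Choose $r>2$ with $\zeta'=\zeta(1-2/r)>1$. Put $g=\lceil\varepsilon^2q\rceil$, and take $q$ so large that $g\le2\varepsilon^2q$ and $qg^{-\zeta'}\le\varepsilon^2$. For $y\in\mathbb R^q$, let $y^\circ$ be $y$ with its first $g$ coordinates set to zero.

The law of $(Y_1,\dots,Y_q)^\circ$ is the image of the standard normal law under a Borel map. Smooth compactly supported maps are dense in $L_r$ of the normal law. After centering, we obtain a regular law $\mu$ that can be coupled with the law of $(Y_1,\dots,Y_q)^\circ$ at $L_r$-distance at most $\varepsilon$.

Choose $1/(1+\zeta)<a'<a<1/2$, and multiples $L\asymp T^a$ and $L'\asymp T^{a'}$ of $q$. Let $p$ be $d+1$ rounded up to a multiple of $L$, so that $p\log T=o(T)$. Cut $(-p,p\lceil T/p\rceil]$ into long blocks of length $L$. We construct $Y^*$ separately on each long block, using independent auxiliary randomness.

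Fill the first $L'$ positions with fresh independent blocks of law $\mu$. Cut the remaining values of $Y$ into vectors $y_1,y_2,\dots$ of length $q$. Berbee's lemma gives a copy $y_i^*$ of $y_i^\circ$ that is independent of $(y_1,\dots,y_{i-1})$ and satisfies $\mathbb P(y_i^*\ne y_i^\circ)\le\beta(g)$. Couple $y_i^*$ with $\xi_i\sim\mu$ as above, and fill the remaining positions with $\xi_1,\xi_2,\dots$.

Let $\mathcal G_i$ be generated by $y_1,\dots,y_i$ and the randomness used in the first $i$ steps. Then $\xi_i$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. So each long block of $Y^*$ has exactly the required law. Different long blocks use values of $Y$ at least $L'$ periods apart, and $(T/L)\beta(L')\to0$. This proves (i).

**Variance of the error.** Put $e=Y-Y^*$. For the $k$-th long block and real $\omega$, let $z_k(\omega)$ be the sum of $e_te^{-i\omega t}$ over that block. These variables are centered. We claim that for large $T$,
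$$\mathbb E|z_k(\omega)|^2\le C\varepsilon^2L,\tag{12}$$
where $C$ depends only on the law of $Y$.

The autocovariances of $Y$ are summable by Davydov's inequality. Hence the first $L'$ positions contribute $o(L)$, and the vectors $y_i-y_i^\circ$ contribute at most $CLg/q\le C\varepsilon^2L$. It remains to bound the covariance matrix of the vectors $b_i=y_i^\circ-\xi_i$.

For its diagonal blocks, Hölder's inequality gives
$$\mathbb E|b_i|^2\le Cqg^{-\zeta'}+2\varepsilon^2\le C\varepsilon^2.$$
For $j>i$ we have $\operatorname{Cov}(b_i,b_j)=\operatorname{Cov}(b_i,y_j^\circ)$, because $\xi_j$ is independent of $\mathcal G_i$. By Davydov's inequality, each entry of this matrix has modulus at most
$$C\big(q(j-i-1)+g\big)^{-\zeta'}\le C\big(g(j-i)\big)^{-\zeta'}.$$
Its operator norm is therefore at most $C\varepsilon^2(j-i)^{-\zeta'}$. Summing over $j-i$ bounds the operator norm of the whole covariance matrix by $C\varepsilon^2$. This proves (12).

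**Uniformity over filters.** Use the stretches of length $p$ from Section 4.2, with $n=2p$. Let $Z(\omega)$ be the vector whose $b$-th entry is the sum of $z_k(\omega)$ over the long blocks in stretch $b$, for $0\le b\le\lceil T/p\rceil$. Parseval's identity on each pair of adjacent stretches gives
$$Q(e)\le\frac2{\sqrt T}\max_{0\le j<n}\|Z(2\pi j/n)\|.\tag{13}$$
Split $Z(\omega)$ into the contributions of even and odd $k$. Since $(T/L)\beta(L)\to0$, in each part we may replace the long blocks of $e$ by independent copies, at a cost of $o(1)$ in probability.

Let $W_k$ be independent centered vectors in a real Hilbert space, and let $s\ge1$. Proposition 3.1 of Giné, Latała and Zinn (2000) gives
$$\Big\|\,\big\|\textstyle\sum_kW_k\big\|\,\Big\|_{L_s}\le C\Big(\mathbb E\big\|\textstyle\sum_kW_k\big\|+\sqrt s\,\varsigma+s\big\|\max_k\|W_k\|\big\|_{L_s}\Big),$$
where $C$ is absolute and $\varsigma^2=\sup_{\|u\|\le1}\sum_k\mathbb E\langle u,W_k\rangle^2$.

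Apply this to either part of $Z(\omega)$ with $s=\log T$. By (12), the first term is at most $C\varepsilon\sqrt T$. Also by (12), $\varsigma^2\le Cp$, so the second term is $o(\sqrt T)$. By the sub-Weibull assumption, the third term is at most $L$ times a power of $\log T$, which is again $o(\sqrt T)$.

Taking the maximum over the $n\le T$ frequencies multiplies the $L_s$ norm by at most $n^{1/s}\le3$. Markov's inequality of order $s$ and (13) now give (ii). ∎
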